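# Limits of Time and Ratio Average Costs for Partially Observed Semi-Markov Control Processes without Ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semi-Markov control models on Borel spaces in which both the states and the holding times may be hidden from the controller. No irreducibility, minorization or mixing condition is imposed. We assume a drift bound, uniform integrability, regularity of the holding times, and a total variation compactness condition on the transition laws. These hold in every finite model with finite positive mean holding times. We prove three results. (i) The set of attainable distributions of the rescaled path of any bounded additive functional converges in the Hausdorff distance as the horizon grows. Hence the optimal finite-horizon time and ratio average costs have limits. (ii) If states, controls and observations are finite in number, every limit distribution is approached within $\varepsilon$ by a finite-state controller whose rule changes $O(\varepsilon^{-2})$ times. (iii) The two limits in (i) may differ. If either is independent of the initial distribution, they coincide, and each initial distribution has a policy that is optimal for both infinite-horizon criteria.

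## 1 Introduction

The long-run cost of a semi-Markov control model is usually measured in one of two ways. The *time* criterion divides the expected cost incurred up to time $t$ by $t$. The *ratio* criterion divides the expected cost of $n$ transitions by their expected duration. The two differ in general [4]. Ross [11], Jaśkiewicz [5], and Luque-Vásquez and Vega-Amaya [7] give recurrence or stability conditions for their agreement. The last two papers apply optional stopping to a solution of the average cost optimality equation.

Starting from [7], we ask what remains when the process is not ergodic and the controller need not see the states or the holding times. The optimality equation is then unavailable. Moreover, the number of decisions that fit in $[0,t]$ depends on the controls and is hidden from the controller. It is not even clear that the optimal cost per unit time converges.

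We show that it does, under the growth, regularity and compactness assumptions of Section 4. The reason is that the whole set of attainable distributions of the rescaled accumulated costs and times converges (Theorem 4.5). This gives a limit value for every continuous criterion at once. For finite models we also identify policies that approach the limit (Theorem 4.7). Finally, under the assumptions of Section 4, the time and ratio limits agree as soon as either is constant (Theorem 4.8).

Partially observed semi-Markov models were studied by White [17] over a finite horizon, and by Wakuta [16] under conditions that yield an optimality equation. Without such conditions, the closest results concern discrete time. Rosenberg, Solan and Vieille [10] proved that finite partially observed models have a limit value, and even a uniform value, for the expected average payoff. Renault [8] allowed arbitrary control sets. Chatterjee, Saona and Ziliotto [3] showed that finite memory is $\varepsilon$-optimal in finite models. Renault and Venel [9] treated general deterministic weights on the stage payoffs, and Venel and Ziliotto [15] treated weights depending on the observed history. The latter also show that their conclusion fails for weights depending on the hidden state, which is what hidden holding times produce. To our knowledge, Theorems 4.5 and 4.7, and the existence of the time limit, are new even for finite models without observations.

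Our approach is to sample a few windows from a long run. We then either shorten the gaps between the windows or insert long pauses after them. Several ingredients come from earlier work:

- Reaching a precompact set in bounded time is Renault's idea [8], and we combine it with Blackwell's comparison of experiments [2].
- Stationary limits of occupation measures are used in [9] and [14].
- The pauses develop the super-supports of [3]. They use a stationary form of the decomposition of nonhomogeneous chains into "jets" ([1], [12]), with the hidden process viewed as a chain in a random environment, as in [13].
- The covering argument in Lemma 5.7 follows [6].

Section 2 describes the model and Section 3 the criteria. Section 4 states the assumptions and results, and Section 5 contains the proofs.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm of a path. The total variation norm is $\|\cdot\|$, so two probability measures are at distance at most 2. Measures on a finite set are row vectors. Measurable means Borel measurable.

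## 2 The model

A *partially observed semi-Markov control model* is a collection $(\mathbf X,\mathbf A,\mathbf Y,Q,G,c)$, where:

- $\mathbf X$, $\mathbf A$ and $\mathbf Y$ are Borel spaces of *states*, *controls* and *observations*. Every control is admissible at every state.
- $Q(dx',dy|x,a)$ is a stochastic kernel giving the next state and observation.
- $G(ds|x,a,x',y)$ is a stochastic kernel on $[0,\infty)$ giving the *holding time*. We put
$$F(\cdot|x,a):=\int G(\cdot|x,a,x',y)\,Q(dx',dy|x,a),\qquad \tau(x,a):=\int s\,F(ds|x,a).$$
- The measurable function $c:\mathbf X\times\mathbf A\to\mathbb R$ is the *mean cost* of a sojourn.

The model is *finite* if $\mathbf X$, $\mathbf A$ and $\mathbf Y$ are finite sets.

The initial state $x_0$ has distribution $p$. At step $j$ a control $a_j$ is chosen. Then $(x_{j+1},y_{j+1})$ and the holding time $\delta_{j+1}$ are drawn from $Q$ and $G$. The controller learns only $y_{j+1}$, which may reveal the state, the holding time, both or neither. Put
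$$T_j:=\delta_1+\dots+\delta_j,\qquad \nu_t:=\min\{j:T_j>t\}.$$

The *observed history* is $h_j=(\upsilon,a_0,y_1,\dots,a_{j-1},y_j)$, where $\upsilon$ is uniform on $[0,1]$ and independent of $x_0$. A *policy* $\pi$ is a sequence of measurable rules $a_j=\pi_j(h_j)$. Since $\upsilon$ supplies infinitely many independent random numbers, this includes all randomized rules. We write $P_p^\pi$ and $E_p^\pi$ for the resulting probability and expectation, and identify a state with its point mass. Stopping times refer to the full filtration
$$\mathcal F_j:=\sigma(h_j,x_0,\dots,x_j,\delta_1,\dots,\delta_j),$$
so they need not be observable.

In a finite model, a *$k$-phase controller* consists of a finite memory set with an initial distribution, a control for each memory state, and $k$ randomized rules for updating the memory from the current memory and observation. When run with *phase length* $n'$, it uses the $i$th rule at steps $(i-1)n'\le j<in'$, and keeps the last rule afterwards. The controller itself does not depend on $n'$.

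## 3 Expected average cost criteria

As in [7], the expected costs up to time $t$ and up to the $n$th transition are
$$J_t(\pi,p):=E_p^\pi\sum_{j<\nu_t}c(x_j,a_j),\qquad \Phi_n(\pi,p):=E_p^\pi\sum_{j<n}c(x_j,a_j).$$
The *time* and *ratio expected average costs* are
$$J(\pi,p):=\limsup_{t\to\infty}\frac{J_t(\pi,p)}t,\qquad \Phi(\pi,p):=\limsup_{n\to\infty}\frac{\Phi_n(\pi,p)}{E_p^\pi T_n}.$$
The *limit values*, when they exist, are
$$\rho_T(p):=\lim_{t\to\infty}\inf_\pi\frac{J_t(\pi,p)}t,\qquad \rho_R(p):=\lim_{n\to\infty}\inf_\pi\frac{\Phi_n(\pi,p)}{E_p^\pi T_n}.\tag{1}$$
They are lower bounds for $J(\pi,p)$ and $\Phi(\pi,p)$, respectively.

To treat both criteria together, let $g:\mathbf X\times\mathbf A\to\mathbb R^m$ be measurable with $|g|\le1$. Other bounded functions are handled by scaling. Write $g_j:=g(x_j,a_j)$ and
$$Z^n(u):=\frac1n\int_0^{nu}g_{\lfloor s\rfloor}\,ds,\qquad 0\le u\le1.$$
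This path lies in the compact space $\mathbb L$ of 1-Lipschitz paths starting at 0. The probability measures on $\mathbb L$ form a compact space under the Kantorovich distance
$$d(\Lambda,\Lambda'):=\inf E\|Z-Z'\|_\infty,$$
where the infimum is over couplings. Note that $d(\Lambda,\Lambda')\le\|\Lambda-\Lambda'\|$. The set of *attainable distributions* is
$$\mathcal L_n(p):=\{\text{distribution of }Z^n\text{ under }P_p^\pi:\ \pi\text{ a policy}\}.$$
It is convex, because policies can be mixed.

The next example, adapted from [15, Proposition 2], shows the effect of hidden holding times.

**Example 3.1.** Let $\mathbf X=\mathbf A=\{1,2\}$ and let $p$ be uniform. The state never changes and nothing is observed. In state $x$ the holding time is $x$, and the cost is $x$ if $a\ne x$ and 0 otherwise. With $q_j:=P_p^\pi(a_j=1)$,
$$J_t(\pi,p)=\frac12\sum_{j\le t}(1-q_j)+\sum_{j\le t/2}q_j.$$
It is optimal to use control 2 up to step $t/2$ and control 1 afterwards, so $\rho_T(p)=1/4$. Each step has mean duration $3/2$ and least mean cost $1/2$, so $\rho_R(p)=1/3$.

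Now put $\bar q(t):=t^{-1}\sum_{j\le t}q_j$. Then $J_t/t=\frac12[1-\bar q(t)+\bar q(t/2)]+o(1)$. Averaging over $t=2,4,8,\dots$ gives $J(\pi,p)\ge1/2$ for every $\pi$. Thus no single policy is nearly optimal for all long horizons, in contrast with [10].

## 4 Assumptions and Main Results

The first assumption controls the size of the costs and holding times.

**Assumption 4.1.** There are a measurable $W:\mathbf X\to[1,\infty)$, constants $0<\beta<1$ and $b$, and finite numbers $\omega(R)$ tending to 0 as $R\to\infty$, such that for all $(x,a)$ and $R>0$:

(a) $\int W(x')\,Q(dx',dy|x,a)\le\beta W(x)+b$;

(b) $(|c(x,a)|-R)^++\int(s-R)^+F(ds|x,a)\le\omega(R)W(x)$.

We consider only initial distributions with $p(W):=\int W\,dp<\infty$.

**Assumption 4.2.** There are $s_0>0$ and $0<\epsilon_0<1$ such that $F([0,s_0]|x,a)\le1-\epsilon_0$ for all $(x,a)$.

Under this assumption we put
$$\theta:=-\log(1-\epsilon_0+\epsilon_0e^{-s_0}),\qquad n(t):=\lceil t/\theta\rceil.$$
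Then $\int e^{-s}F(ds|x,a)\le e^{-\theta}$, and $\int\min(s,R)F(ds|x,a)\ge s_0\epsilon_0\ge\theta$ for $R\ge s_0$.

**Assumption 4.3.** For every $R$, the family $\{Q(\cdot|x,a):W(x)\le R,\ a\in\mathbf A\}$ is totally bounded in total variation.

**Remark 4.4.** (a) Assumption 4.1(a) always holds with $W\equiv1$, so it implies no ergodicity. Assumption 4.1(b) holds if $|c|^r+\int s^rF(ds|\cdot)$ is at most a multiple of $W$ for some $r>1$.

(b) Assumption 4.3 holds if $\mathbf A$ and the sets $\{W\le R\}$ are compact and $Q$ is continuous in total variation. All three assumptions hold if $\mathbf X$ and $\mathbf A$ are finite and $0<\tau<\infty$, whatever the space $\mathbf Y$.

(c) Assumption 4.3 cannot be omitted. Consider the motion $x\mapsto x+1$ on the integers, with unit holding times and bounded costs whose averages oscillate.

(d) Assumptions 4.1(b) and 4.3 are not required in [7]. On the other hand, we need neither its minorization and continuity conditions nor complete observation.

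Our main result is the following.

**Theorem 4.5.** Suppose that Assumptions 4.1(a) and 4.3 hold. For every measurable $g$ with $|g|\le1$ and every $p$ with $p(W)<\infty$, the sets $\mathcal L_n(p)$ converge in the Hausdorff distance to a nonempty compact convex set $\mathcal L_\infty(p)$. Hence, for every $d$-continuous real function $\Theta$,
$$\lim_{n\to\infty}\inf_{\Lambda\in\mathcal L_n(p)}\Theta(\Lambda)=\min_{\Lambda\in\mathcal L_\infty(p)}\Theta(\Lambda).$$

For example, this covers mean-variance criteria, expected continuous utilities of several average costs, and expected maxima of the rescaled accumulated cost.

For a Lipschitz path $z=(z_1,z_2)$ starting at 0 whose second coordinate has slope at least $\theta$, put
$$\Psi(z):=z_1(u)/\theta,\quad\text{where } z_2(u)=\theta.$$
This function is continuous on each compact set of such paths.

**Theorem 4.6.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold. Then both limits in (1) exist and are finite whenever $p(W)<\infty$. If $c$ and $\tau$ are bounded and $g=(c,\tau)$, then
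$$\rho_T(p)=\min_{\Lambda\in\mathcal L_\infty(p)}\int\Psi\,d\Lambda,\qquad \rho_R(p)=\min_{\Lambda\in\mathcal L_\infty(p)}\frac{\int z_1(1)\,d\Lambda}{\int z_2(1)\,d\Lambda}.\tag{2}$$

By Example 3.1, no fixed policy approaches $\rho_T$ in general. In finite models it is enough to tell a fixed finite-state controller when to change phase.

**Theorem 4.7.** Suppose that the model is finite, and fix $p$.

(a) Let $|g|\le1$, $\Lambda\in\mathcal L_\infty(p)$, $\varepsilon>0$, and let $k>64/\varepsilon^2$ be an integer. There is a $k$-phase controller such that, with phase length $\lceil n/k\rceil$, the distribution of $Z^n$ is within $\varepsilon$ of $\Lambda$ for all large $n$.

(b) If $0<\tau<\infty$, then for every $\varepsilon>0$ there are $k$ and a $k$-phase controller which, with phase length $\lceil n(t)/k\rceil$, has $J_t\le(\rho_T(p)+\varepsilon)t$ for all large $t$.

The number of phases in (a) depends on neither the model nor the dimension $m$. We obtain no bound on the size of the memory.

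The last result returns to the equivalence of the two criteria.

**Theorem 4.8.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold. Then
$$\inf_x\rho_T(x)=\inf_x\rho_R(x)=:\rho^*.$$
For every $p$ with $p(W)<\infty$, both limit values are at least $\rho^*$, and
$$\rho_T(p)=\rho^*\iff\rho_R(p)=\rho^*.$$
In particular, if either limit value is the same for all such $p$, then both are identically $\rho^*$. In that case each such $p$ has a policy $\pi^*$ with
$$J(\pi^*,p)=\Phi(\pi^*,p)=\rho^*=\inf_\pi J(\pi,p)=\inf_\pi\Phi(\pi,p).$$

When the limit values are not constant, $\inf_\pi J(\pi,p)$ can exceed both of them, as in Example 3.1. We do not determine it in that case.

## 5 Proofs

Put $w:=p(W)+b/(1-\beta)$. Assumption 4.1(a) gives
$$E_p^\pi W(x_j)\le\beta^jp(W)+b/(1-\beta)\le w.$$

We use the following telescoping bound twice. Suppose that two random sequences are generated term by term from kernels $K_i$ and $K_i'$ given the preceding terms. Then their distributions differ in norm by at most
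$$\sum_iE\|K_i-K_i'\|,\tag{3}$$
where the expectation refers to the first sequence.

For vectors $v_1,\dots,v_k$ in the unit ball, $[v_1,\dots,v_k]\in\mathbb L$ denotes the path with slope $v_i$ on $((i-1)/k,i/k)$. Given $\ell$ and steps $s_1<\dots<s_k$, the $i$th *window* consists of the steps $s_i-\ell\le j<s_i$. The average of $g_j$ over this window is denoted by $\bar g_i$.

**Lemma 5.1.** Fix $k\ge1$ and $\ell\ge2$, and put $B:=\lfloor N/k\rfloor$. Choose $s_1,\dots,s_k$ independently, with $s_i$ uniform on the integers in $[(i-1)B+2\ell,iB)$. If $N\ge N_0(k,\ell)$, then for every sequence $g_0,\dots,g_{N-1}$ in the unit ball, the mean of $\|Z^N-[\bar g_1,\dots,\bar g_k]\|_\infty$ is at most $4/\sqrt k$.

**Proof of Lemma 5.1.** The mean of $\bar g_i$ differs by $O(\ell/B)$ from the average of $g_j$ over $(i-1)B\le j<iB$. The partial sums of $(\bar g_i-E\bar g_i)/k$ form a martingale with second moment at most $1/k$. By Doob's inequality their largest norm has mean at most $2/\sqrt k$. This compares the two paths at the points $i/k$, up to $O(k\ell/N)$. The Lipschitz property adds at most $1/k$ between these points. ■

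We now show how to shorten the gaps between windows. Fix $R\ge w$ and $\eta>0$. By Assumption 4.3 there are probability measures $Q_1,\dots,Q_r$ and a measurable map $I:\mathbf X\times\mathbf A\to\{0,\dots,r\}$ such that $I(x,a)=0$ exactly when $W(x)>R$, and otherwise
$$\|Q(\cdot|x,a)-Q_{I(x,a)}\|\le\eta.$$
Put $Q_0:=Q_1$.

A *plan* $\sigma$ of length $L\ge1$ chooses $a_j$ as a measurable function of $y_1,\dots,y_j$, for $1\le j\le L$. Its *record* is $\zeta=(y_1,a_1,\dots,y_L,a_L)$. When $(x_1,y_1)$ has distribution $Q_\iota$, $1\le\iota\le r$, put
$$K^\sigma_{\iota\iota'}(\cdot):=P\big(\zeta\in\cdot,\ I(x_L,a_L)=\iota'\big),\qquad0\le\iota'\le r.$$

**Lemma 5.2.** There is a finite set of plans with the following property. For every plan $\sigma$, of any length, there are a plan $\sigma'$ in this set and a stochastic kernel $S$ from records of $\sigma'$ to records of $\sigma$ such that
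$$\sum_{\iota'}\|K^{\sigma'}_{\iota\iota'}S-K^\sigma_{\iota\iota'}\|\le\eta\qquad\text{for }1\le\iota\le r.$$
If $\sigma$ has fixed length and depends measurably on a parameter, then $\sigma'$ and $S$ can be chosen measurably.

**Proof of Lemma 5.2.** Put $\eta':=\eta/((r+1)(r+2))$. The measure $\lambda^\sigma:=r^{-1}\sum_{\iota,\iota'}K^\sigma_{\iota\iota'}$ is a probability, and the densities $dK^\sigma_{\iota\iota'}/d\lambda^\sigma$ take values in $[0,r]$. Rounding them down to multiples of $\eta'$ gives a matrix $q^\sigma(\zeta)$ in a finite set that does not depend on $\sigma$.

Let $f^\sigma$ be the distribution of $q^\sigma$ under $\lambda^\sigma$. All the $f^\sigma$ lie in one finite-dimensional simplex. Hence there is a finite list of plans such that every $\sigma$ satisfies $\|f^\sigma-f^{\sigma'}\|\le\eta'$ for some $\sigma'$ on the list. Take the first such $\sigma'$.

Given a record $\zeta'$ with $q^{\sigma'}(\zeta')=q$, let $S$ draw from $\lambda^\sigma(\cdot|q^\sigma=q)$, interpreted as $\lambda^\sigma$ if $f^\sigma(q)=0$. Then $K^\sigma_{\iota\iota'}$ and $K^{\sigma'}_{\iota\iota'}S$ are within $\eta'$ of
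$$\sum_qq_{\iota\iota'}f^\sigma(q)\,\lambda^\sigma(\cdot|q^\sigma=q)\quad\text{and}\quad\sum_qq_{\iota\iota'}f^{\sigma'}(q)\,\lambda^\sigma(\cdot|q^\sigma=q),$$
respectively. These two measures differ by at most $r\eta'$. Summing over $\iota'$ gives the bound. The last assertion holds because densities of kernels on Borel spaces have jointly measurable versions. ■

**Lemma 5.3.** Suppose that Assumptions 4.1(a) and 4.3 hold, and let $\varepsilon>0$. There is $n_0$ such that, for each $n\ge n_0$ and all sufficiently large $N$, every element of $\mathcal L_N(p)$ is within $\varepsilon$ of $\mathcal L_n(p)$. The number $n_0$ depends on $p$ only through an upper bound for $p(W)$.

**Proof of Lemma 5.3.** Choose $k$, and then $R$ and $\eta$, so that
$$4/\sqrt k+2/k+k(8\eta+6w/R)\le\varepsilon.$$
Let $L_*-1$ be the greatest length of the plans provided by Lemma 5.2. For large $n$ put $\ell:=\lfloor n/k\rfloor-L_*\ge2$. Let $N\ge N_0(k,\ell)$ and let $\pi$ be a policy. By Lemma 5.1 and Fubini's theorem, there are nonrandom $s_1,\dots,s_k$ with
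$$E_p^\pi\|Z^N-[\bar g_1,\dots,\bar g_k]\|_\infty\le4/\sqrt k.\tag{4}$$
Each window is preceded by a gap of at least two steps. Given the earlier observed history, the behavior of $\pi$ in a gap consists of a first control followed by a plan $\sigma$.

Define a policy $\pi'$ that maintains a fictitious history for $\pi$. In each window it follows $\pi$ and appends the true observations to this history. In each gap it does the following:

1. It applies the first control prescribed by $\pi$.
2. It runs $\sigma'$ instead of $\sigma$.
3. It uses $S$ to draw a fictitious record $\zeta$ of $\sigma$.
4. It appends the first control, $\zeta$, and the true observation $y$ that follows the last control of $\sigma'$.

We compare the two versions of a gap, started from the same history and the same state and first control $(x,a)$. Let $\iota'$ be the index of the last state-control pair, and let $x'$ be the state at the end of the gap. Suppose that $\iota=I(x,a)\ne0$.

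Replacing $Q(\cdot|x,a)$ by $Q_\iota$ costs $\eta$ in each version. By Lemma 5.2, the two distributions of $(\zeta,\iota')$ therefore differ by at most $3\eta$. Let $\chi$ be the conditional probability under $\pi$ that $\iota'=0$. Under $\pi'$ this probability is at most $\chi+3\eta/2$. Replacing the last transition by $Q_{\iota'}$ thus costs at most $\eta+2\chi$ under $\pi$ and $4\eta+2\chi$ under $\pi'$. Hence the two distributions of $(\zeta,y,x')$ differ by at most $8\eta+4\chi$.

If $I(x,a)=0$, we use the bound 2. Under $P_p^\pi$ the mean discrepancy of a gap is then at most $8\eta+6w/R$. The windows evolve by the same kernels in both versions. By (3), the distributions of $(\bar g_1,\dots,\bar g_k)$ under $\pi$ and $\pi'$ differ by at most $k(8\eta+6w/R)$.

Under $\pi'$ all windows end by step $n$, and they cover all but at most $k(L_*+1)$ of the first $n$ steps. Therefore
$$\|Z^n-[\bar g_1,\dots,\bar g_k]\|_\infty\le1/k+O(kL_*/n)\le2/k$$
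for large $n$. Together with (4), this proves the lemma. ■

**Proof of Theorem 4.5.** Let $\mathcal L_\infty(p)$ be the set of all subsequential limits of sequences $\Lambda_N\in\mathcal L_N(p)$. By compactness it is nonempty and compact, and
$$\sup_{\Lambda\in\mathcal L_n(p)}d(\Lambda,\mathcal L_\infty(p))\to0.$$
Letting $N\to\infty$ in Lemma 5.3 shows that every element of $\mathcal L_\infty(p)$ is within $\varepsilon$ of $\mathcal L_n(p)$ for $n\ge n_0$. This proves Hausdorff convergence. Convexity passes to the limit, and the last assertion follows from the uniform continuity of $\Theta$. ■

**Lemma 5.4.** Suppose that Assumptions 4.1 and 4.2 hold. The following estimates hold as $t\to\infty$, uniformly in $\pi$.

(a) $E_p^\pi\sum_{n(t)\le j<\nu_t}W(x_j)=O(1)$ and $E_p^\pi\sum_{j<\nu_t}\tau(x_j,a_j)=t+o(t)$.

(b) For each $\varepsilon>0$ there is a bounded $g=(c',\tau')$ with $\tau'\ge\theta$ such that
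$$|J_t(\pi,p)/t-E_p^\pi\Psi(Z^{n(t)})|\le\varepsilon+o(1).$$
If $c$ and $\tau$ are bounded, $g=(c,\tau)$ serves for every $\varepsilon$.

**Proof of Lemma 5.4.** For a stopping time $\nu$ we have
$$\sum_{n\le j<\nu}W(x_j)\le W(x_n)+\sum_{n\le j<\nu}W(x_{j+1}).$$
Applying Assumption 4.1(a), first to bounded $\nu$ and then by monotone convergence, gives
$$E\sum_{n\le j<\nu}W(x_j)\le\frac{w+bE(\nu-n)^+}{1-\beta}.\tag{5}$$
Since $P(T_j\le t)\le e^tEe^{-T_j}\le e^{t-\theta j}$,
$$E(\nu_t-n(t))^+\le1/(1-e^{-\theta}).\tag{6}$$
This proves the first estimate in (a). The second expectation in (a) equals $ET_{\nu_t}$, and
$$0\le T_{\nu_t}-t\le R+\sum_{j<\nu_t}(\delta_{j+1}-R)^+.$$
The right side has mean at most $R+\omega(R)O(t)$, which proves the second estimate.

For (b), write $n=n(t)$. Let $c'$ be $c$ truncated to $[-R',R']$, and let $\tau':=\int\min(s,R)F(ds|\cdot)$ with $R\ge s_0$. In the bounded case take $R'\ge\sup|c|$ and $\tau':=\tau$ instead. Put
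$$T_j':=\sum_{i<j}\tau'(x_i,a_i),\qquad\Gamma:=\max_{j\le n}|T_j-T_j'|.$$
Truncating the holding times at $R$ and applying Doob's inequality gives, in either case,
$$E\Gamma\le2n\omega(R)w+2R\sqrt n.$$
As $\tau'\ge\theta$, the conditions $T_j\le t$ and $T_j'\le t$ disagree for at most $1+2\Gamma/\theta$ indices $j<n$. By (a) and Assumption 4.1(b),
$$\Big|J_t-E\sum_{j<n}c'(x_j,a_j)\mathbf 1_{[T_j'\le t]}\Big|\le O(1)+n\omega(R')w+R'(1+2E\Gamma/\theta).$$
The sum on the left equals $t\Psi(Z^n)+O(R')$. Choose $R'$ large, and then $R$ large. ■

**Proof of Theorem 4.6.** By Lemma 5.4(b) and Theorem 4.5, $\inf_\pi J_t/t$ is, for every $\varepsilon$, within $\varepsilon+o(1)$ of a function of $t$ with a finite limit. Hence it converges.

The ratio in (1) is the quotient of the expected $n$-step averages of $c$ and $\tau$. Both averages are bounded, and the second is at least $\theta$. Truncation at level $R\ge s_0$ changes each by at most $\omega(R)w$. After truncation the quotient is a continuous function of the distribution of $Z^n$, so the same argument applies. In the bounded case no truncation is needed, and we obtain (2). ■

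We turn to finite models. Let $M^{a,y}(x,x'):=Q(x',y|x,a)$ and $M_j:=M^{a_j,y_{j+1}}$.

Consider a stationary process $(x_j,p_j,a_j,y_{j+1})_{j\in\mathbb Z}$, where each $p_j$ is a probability on $\mathbf X$. Let $\mathcal G_j$ be generated by $(p_i)_{i\le j}$ and $(a_i,y_{i+1})_{i<j}$. We call the process a *stationary regime* if, almost surely, for all $i\le j$,
$$P(y_{j+1}=y\,|\,\mathcal G_j,a_j)=\|p_jM^{a_j,y}\|,\qquad p_{j+1}=\frac{p_jM_j}{\|p_jM_j\|},\tag{7}$$
$$P(x_i=z_i,\dots,x_j=z_j\,|\,\mathcal G_j,a_j)=\frac{p_i(z_i)M_i(z_i,z_{i+1})\cdots M_{j-1}(z_{j-1},z_j)}{\|p_iM_i\cdots M_{j-1}\|}.\tag{8}$$
Multiplying these formulas shows the following. Given $\mathcal G_0$, the process from step 0 on is a controlled process with initial distribution $p_0$, in which $a_j$ is drawn from $P(a_j\in\cdot|\mathcal G_j)$.

Form the graph with vertices $(j,x)$, where $p_j(x)>0$, joining $(j,x)$ to $(j+1,x')$ when $M_j(x,x')>0$. Two states in the support of $p_j$ belong to the same *class at step $j$* if they are connected through vertices at steps at most $j$. These classes are $\mathcal G_j$-measurable. Let $C_j$ be the class containing $x_j$.

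**Lemma 5.5.** In a stationary regime:

(a) Almost surely the edges match the classes at consecutive steps bijectively. Thus the classes form disjoint doubly infinite sequences, called *jets*, and the state stays in one jet.

(b) $\Delta_\ell:=E\|P(x_0\in\cdot|\mathcal G_0,x_{-\ell})-p_0(\cdot|C_0)\|\to0$ as $\ell\to\infty$.

(c) Each jet has a *velocity* in the unit ball, which for every $j$ is determined by $\mathcal G_j$ and the class of the jet at step $j$. The averages of $g_j$ over $[-\ell,0)$ and over $[0,\ell)$ converge in mean to the velocity of the jet containing the state.

**Proof of Lemma 5.5.** (a) All successors of a class lie in one class, and every vertex has a predecessor. Hence the classes at step $j$ that have successors map onto the classes at step $j+1$. The number of classes is therefore nonincreasing. Being stationary, it is constant, and so the map is a bijection defined on all classes.

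(b) Given $\mathcal G_0$, formulas (7) and (8) show that $x_0,x_{-1},\dots$ is a Markov chain. It moves from $(j,x')$ to $(j-1,x)$ with probability
$$p_{j-1}(x)M_{j-1}(x,x')/(p_{j-1}M_{j-1})(x').$$
Let $P_v$ be the law of the backward chain with these transitions started at the vertex $v$. Put
$$D(v,v'):=\lim_{n\to\infty}\|P_v(x_{-n}\in\cdot)-P_{v'}(x_{-n}\in\cdot)\|.$$
The limit is a decreasing one, and $D$ satisfies the triangle inequality.

Let $\mathsf H$ denote entropy. For $-n<j\le0$, the Markov property shows that
$$\mathsf H(x_{-n}|\mathcal G_0,x_j)-\mathsf H(x_{-n}|\mathcal G_0,x_{j-1})$$
is the expected relative entropy of $P_{(j-1,x_{j-1})}(x_{-n}\in\cdot)$ with respect to $P_{(j,x_j)}(x_{-n}\in\cdot)$. By Pinsker's inequality it is at least $\frac12E\,D((j-1,x_{j-1}),(j,x_j))^2$. This lower bound does not depend on $j$ or $n$, while the $n$ differences sum to at most $\log|\mathbf X|$. Hence the lower bound is zero.

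Every edge between steps $j-1$ and $j$ has positive probability given $\mathcal G_j$. Thus $D$ vanishes almost surely across every edge, and so between any two vertices of a jet. By Bayes' formula,
$$\Delta_\ell=E\Big\|P_{(0,x_0)}(x_{-\ell}\in\cdot)-\sum_xp_0(x|C_0)P_{(0,x)}(x_{-\ell}\in\cdot)\Big\|\to0.$$

(c) By the ergodic theorem, the backward averages converge almost surely and in mean to a shift-invariant variable $\gamma$. By stationarity the forward averages converge in mean to the same variable. Define $\gamma$ everywhere as the coordinatewise upper limit of the backward averages.

For each sufficiently remote $i$,
$$E_v\gamma=\sum_xP_v(x_i=x)E_{(i,x)}\gamma.$$
Since $D=0$ within a jet, $E_v\gamma$ is constant on it. We take this constant as the velocity. For $j\le0$,
$$E(\gamma|\mathcal G_0,x_0,\dots,x_j)=E_{(j,x_j)}\gamma=E_{(0,x_0)}\gamma.$$
Letting $j\to-\infty$ gives $\gamma=E_{(0,x_0)}\gamma$. ■

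Number the jets in uniformly random order, and add the numbering of the classes at step $j$ to $\mathcal G_j$. This preserves stationarity. It also preserves (7), (8) and Lemma 5.5, because the numbering is conditionally independent of the original process given the original $\mathcal G_j$.

Fix $\eta>0$. Partition the probabilities on $\mathbf X$, and the unit ball, into finitely many measurable cells of diameter at most $\eta$, and choose a point in each cell. The *type* $\xi_j$ lists the numbered classes $C$ at step $j$, together with the cell of $p_j(\cdot|C)$ and the cell of the velocity for each $C$. It is $\mathcal G_j$-measurable and takes finitely many values. We keep only those of positive probability.

For a type $\xi$, let $\mathbf X_\xi$ be the union of its classes. For $x\in\mathbf X_\xi$, let $v(\xi,x)$ and $\gamma(\xi,x)$ be the chosen points of the two cells attached to the class of $x$.

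**Lemma 5.6.** For each type $\xi$ there is a finite-state routine, called a *pause*, which runs until it is ordered to stop and then performs a closing stage. There is a constant $C$ such that, from every $x\in\mathbf X_\xi$ and for every number $n$ of steps before the order:

(a) $E\max_{j\le n}\big|\sum_{i<j}(g_i-\gamma(\xi,x))\big|\le2\eta n+C$;

(b) the closing stage has expected length at most $C$, and the distribution of the final state is within $2\eta$ of $v(\xi,x)$.

**Proof of Lemma 5.6.** To *imitate* $\xi$ means to draw fictitious $\mathcal G_0$-data from their distribution given $\xi_0=\xi$, and then to choose controls as the regime does, computing $\xi_1,\xi_2,\dots$ from the observations. If the true initial state is $x\in\mathbf X_\xi$, the resulting law $P^{\xi,x}$ has density
$$\frac{\mathbf 1_{[\xi_0=\xi,\ x_0=x]}}{P(\xi_0=\xi)\,p_0(x)}\tag{9}$$
with respect to the regime. It is therefore equivalent to $P(\cdot|\xi_0=\xi,x_0=x)$. A bounded number of steps of imitation needs only finite memory: one draws at the outset one of finitely many decision trees, labeled with controls and types.

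By Lemma 5.5(c) and absolute continuity, there is $L$ such that
$$E^{\xi,x}\Big|L^{-1}\sum_{0\le j<L}g_j-\gamma(\xi,x)\Big|\le2\eta$$
for all pairs $(\xi,x)$ with $x\in\mathbf X_\xi$. The pause imitates the current type for $L$ steps, replaces it by the computed type $\xi_L$, and repeats with fresh randomization.

At the beginnings of these blocks, the pair (type, state) is a finite Markov chain. By (9), its transition matrix has the same positive entries as the matrix
$$P(\xi_L=\xi',x_L=x'\,|\,\xi_0=\xi,x_0=x).$$
It follows that the number of the class containing the state and the vector $\gamma(\xi,x)$ never change. Summing the errors over blocks proves (a). Moreover, the displayed matrix has a strictly positive invariant distribution. Hence every pair is recurrent for it, and so also for our chain.

On the order to stop, continue until a block ends with the original type $\xi$. By recurrence in a finite chain, this takes a bounded expected number of steps. The state $x'$ is then in the same class as $x$. Now imitate $\xi$ once more, and finish at the first $j\in[L',L'+H]$ with $\xi_j=\xi$, or at $L'+H$ if there is none.

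In the regime, the probability that $\xi_0=\xi$ and there is no such $j$ is at most
$$P(\xi_i=\xi\text{ for some }i\le0,\ \ \xi_j\ne\xi\text{ for }0\le j\le H).$$
This bound does not depend on $L'$, and it tends to zero as $H\to\infty$ by Poincaré recurrence. By (9) we can fix $H$ so that, under every $P^{\xi,x'}$ and for every $L'$, the probability of finding no such $j$ is at most $\eta/4$.

The density (9) is determined by $\mathcal G_0$ and $x_0$. Hence, under $P^{\xi,x'}$, the conditional distribution of $x_j$ given $\mathcal G_j$ is $P(x_j\in\cdot|\mathcal G_j,x_0)$. By Lemma 5.5(b), stationarity and (9), we can fix $L'$ so that
$$\sum_{j=L'}^{L'+H}E^{\xi,x'}\|P(x_j\in\cdot|\mathcal G_j,x_0)-p_j(\cdot|C_j)\|\le\eta/2.$$
When $\xi_j=\xi$, the measure $p_j(\cdot|C_j)$ is within $\eta$ of $v(\xi,x')=v(\xi,x)$. The total error is at most $2(\eta/4)+\eta/2+\eta=2\eta$, which proves (b). ■

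**Proof of Theorem 4.7.** (a) Choose policies $\pi_N$, along a subsequence, under which the distribution of $Z^N$ tends to $\Lambda$.

*Step 1: a stationary regime.* Under $\pi_N$ put $p_j:=P(x_j\in\cdot|h_j)$. Extend $(x_j,p_j,a_j,y_{j+1})$ arbitrarily to $j<0$, and shift it by an independent uniform element of $\{0,\dots,N-1\}$. By compactness, a further subsequence converges in distribution to a stationary process.

Formulas (7) and (8) hold under $\pi_N$ at nonnegative steps. They pass to the limit after clearing denominators and testing against continuous functions of finitely many coordinates. The first formula in (7) makes the denominators almost surely positive in the limit. Thus the limit is a stationary regime. Fix $\eta$ and construct its types and pauses.

*Step 2: where to pause.* Consider a window $[s-\ell,s)$ with average $\bar g$. Let $\mu$ be the row of $M_{s-\ell}\cdots M_{s-1}$ indexed by $x_{s-\ell}$, normalized to be a probability. This is the conditional distribution of $x_s$ given $x_{s-\ell}$ and the observed history up to $s$. For a type $\xi$ define
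$$\hat\gamma:=\sum_{x\in\mathbf X_\xi}\mu(x)\gamma(\xi,x),$$
$$e':=4\mu(\mathbf X\setminus\mathbf X_\xi)+\sum_{x\in\mathbf X_\xi}\mu(x)\big(|\gamma(\xi,x)-\hat\gamma|+\|v(\xi,x)-\mu\|\big),$$
$$e:=e'+|\bar g-\hat\gamma|.$$
In the regime, with $\xi=\xi_s$, the measure $\mu$ is carried by one class. By Lemma 5.5(b) and (c), $Ee\le3\eta$ for large $\ell$. Fix such an $\ell\ge2$.

Now choose $\xi$ to minimize the conditional expectation of $e$ given the observed history up to $s$. By (8), the minimum is a bounded function of $p_{s-\ell}$ and of the controls and observations in the window. It is continuous wherever the denominator in (8) is positive, and its mean in the regime is at most $3\eta$. Hence its mean under $\pi_N$, averaged over $\ell\le s<N$, has upper limit at most $3\eta$.

Sample $s_1,\dots,s_k$ as in Lemma 5.1. Denote the minimizing types by $\hat\xi_i$ and the corresponding quantities by $\mu_i,\hat\gamma_i,e_i',e_i$. For large $N$, the mean of $\sum_iEe_i$ over the sampling is at most $4k\eta$. We can therefore fix $N$, with the distribution of $Z^N$ within $\eta$ of $\Lambda$, and nonrandom $s_i$ such that
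$$E\|Z^N-[\bar g_1,\dots,\bar g_k]\|_\infty\le8/\sqrt k,\qquad\sum_iEe_i\le8k\eta.\tag{10}$$
In particular, the distribution of $[\hat\gamma_1,\dots,\hat\gamma_k]$ under $\pi_N$ is within $8/\sqrt k+9\eta$ of $\Lambda$.

*Step 3: the controller.* The controller follows $\pi_N$, using a randomly drawn decision tree of depth $N$. On reaching step $s_i$ of that tree, it starts the pause of type $\hat\xi_i$. This pause is ordered to stop as soon as the phase number exceeds $i$. After the closing stage, the controller discards the observations made during the pause and resumes $\pi_N$. The last pause is never stopped. Any behavior left undefined is chosen arbitrarily. This is a $k$-phase controller, and it does not depend on $n$.

*Step 4: comparison.* Let $H_i$ consist of $h_{s_i}$ and $x_{s_1-\ell},\dots,x_{s_i-\ell}$, with $\upsilon$ replaced by the decision tree. For the controller these indices count only steps of $\pi_N$. If an earlier pause never ends, $H_i$ takes an extra value, at which we put $\hat\gamma_i=0$ and $e_i'=4$.

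No pause occurs inside a window. Hence in both processes, given $H_i$ and everything before the $i$th window, the state on arrival at $s_i$ has distribution $\mu_i$. The original process continues from this state. The controller continues from the state left by the pause, whose conditional distribution is within $2\eta+e_i'$ of $\mu_i$ by Lemma 5.6(b). By (3) and (10), the two distributions of $(H_1,\dots,H_k)$ differ by at most $10k\eta$.

Below, $A_k$ denotes constants depending only on $k$. The quantities $\hat\gamma_i$ and $e_i'\le4$ are functions of $H_i$. Thus the distribution of $[\hat\gamma_1,\dots,\hat\gamma_k]$ changes by at most $10k\eta$, and $\sum_iEe_i'\le A_k\eta$ under the controller too.

By the definition of $e_i'$, outside an event of probability at most $A_k\eta$, every pause is reached and starts at a state $x\in\mathbf X_{\hat\xi_i}$. Outside the same event, $\gamma(\hat\xi_i,x)$ differs from $\hat\gamma_i$ by at most $A_k\eta$ in mean. The steps of $\pi_N$ and the closing stages of such pauses have expected total length bounded independently of $n$. At all other steps of phase $i$, the $i$th pause is running. Lemma 5.6(a) therefore gives
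$$\limsup_{n\to\infty}E\|Z^n-[\hat\gamma_1,\dots,\hat\gamma_k]\|_\infty\le A_k\eta.$$
The distance from the distribution of $Z^n$ to $\Lambda$ thus has upper limit at most $8/\sqrt k+A_k\eta$. This is less than $\varepsilon$ for small $\eta$.

(b) Apply (a), after scaling $g=(c,\tau)$, to a minimizer of the first expression in (2). Then use the continuity of $\Psi$ and Lemma 5.4(b). ■

We return to Borel spaces. For a real number $\rho$ put
$$U_n:=\sum_{j<n}\big(c(x_j,a_j)-\rho\,\tau(x_j,a_j)\big).$$
By Assumption 4.1(b),
$$|U_{j+1}-U_j|\le(1+|\rho|)\big(R+\omega(R)W(x_j)\big).\tag{11}$$
By Lemma 5.4(a), uniformly in $\pi$,
$$EU_n=\Phi_n-\rho ET_n,\qquad EU_{\nu_t\wedge n(t)}=EU_{\nu_t}+O(1)=J_t-\rho t+o(t).\tag{12}$$
The next lemma takes the place of the submartingale that [7] obtains from the optimality equation.

**Lemma 5.7.** Suppose that Assumptions 4.1, 4.2 and 4.3 hold, and that $\inf_x\rho_R(x)\ge\rho$ or $\inf_x\rho_T(x)\ge\rho$. Then for each $p$ with $p(W)<\infty$,
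$$E_p^\pi(U_{\alpha'}-U_\alpha)\ge-o(n),$$
uniformly over policies $\pi$ and stopping times $\alpha\le\alpha'\le n$.

**Proof of Lemma 5.7.** Since $ET_n=O(n)$, it suffices to treat the case of a strict inequality in the hypothesis. Let $L$ be a positive integer. In the ratio case put $\nu(j):=j+L$, and in the time case put $\nu(j):=\min\{i:T_i-T_j>L\}$. By (12), each state belongs to only finitely many of the sets
$$D_L:=\{x:\inf_\pi E_x^\pi U_{\nu(0)}<0\}.$$

Let $\varphi(x,h)$ be the mean of $U_{\nu(0)}$ from state $x$ under the continuation of $\pi$ after $h$. Call step $j$ *bad* if
$$E(U_{\nu(j)}-U_j|\mathcal F_j)=\varphi(x_j,h_j)<0.$$
Using a regular conditional distribution, let $B$ be the Borel set of $x$ for which $P(\varphi(x,h_j)<0\,|\,x_j=x)>0$. Then $B\subset D_L$. With the measures $Q_\iota$ introduced before Lemma 5.2, for $j\ge1$,
$$P(j\text{ is bad})\le P(x_j\in B)\le w/R+\eta+\max_\iota Q_\iota(B\times\mathbf Y).$$
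For any Borel sets $B_L\subset D_L$, bounded convergence gives $Q_\iota(B_L\times\mathbf Y)\to0$. Given $\varepsilon>0$, we can therefore fix $L$ so that $P(j\text{ is bad})\le\varepsilon$ for all $j\ge1$ and all $\pi$.

Starting at $\alpha$, move from $j$ to $j+1$ if $j$ is bad, and to $\nu(j)$ otherwise. Stop at the first position $\alpha''\ge\alpha'$. The moves from steps that are not bad contribute a nonnegative amount to $E(U_{\alpha''}-U_\alpha)$. Also $\alpha''\le\nu(\alpha')$, so by (6), $E(\alpha''-\alpha')$ is bounded by a constant depending on $L$.

It remains to bound the contributions of the bad steps before $n$ and of the steps in $[\alpha',\alpha'')$. Their expected number is at most $\varepsilon n+O(1)$. By (11) and (5), for every $R$,
$$E(U_{\alpha'}-U_\alpha)\ge-(1+|\rho|)\Big(R\varepsilon+\frac{b\,\omega(R)}{1-\beta}\Big)n-O(1).$$
Divide by $n$, and let $n\to\infty$, $\varepsilon\to0$ and $R\to\infty$, in this order. ■

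**Proof of Theorem 4.8.** The function $\rho_R$ is bounded, because $\sup_\pi E_x^\pi W(x_j)$ has upper limit at most $b/(1-\beta)$. Apply Lemma 5.7 with $\alpha=0$, taking first $\alpha'=n$ and then $\alpha'=\nu_t\wedge n(t)$. By (12), any lower bound for either limit value on $\mathbf X$ is a lower bound for both limit values at every $p$. Hence the two infima are equal to a finite number $\rho^*$, and $\rho_T(p),\rho_R(p)\ge\rho^*$. From now on take $\rho=\rho^*$.

Suppose that $\rho_R(p)=\rho^*$. Then there are policies, depending on $t$, with $EU_{n(t)}=o(t)$. By Lemma 5.7 and (12),
$$J_t-\rho^*t=EU_{\nu_t\wedge n(t)}+o(t)\le EU_{n(t)}+o(t).\tag{13}$$
Thus $\rho_T(p)=\rho^*$.

Conversely, suppose that $\rho_T(p)=\rho^*$, and choose policies with $EU_{\nu_t\wedge n(t)}=o(t)$. Fix $0<\lambda<1/\theta$ and put $n':=\lfloor\lambda t\rfloor$. Lemma 5.7 gives $EU_{\nu_t\wedge n'}\le o(t)$. The variables $U_{n'}$ and $U_{\nu_t\wedge n'}$ agree unless $T_{n'}>t$, an event of probability at most $\lambda(1+\omega(1)w)$. By (11),
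$$\limsup_{t\to\infty}\frac{EU_{n'}}{n'}\le(1+|\rho^*|)\big(R\lambda(1+\omega(1)w)+\omega(R)w\big).$$
Since $ET_{n'}\ge\theta n'$, the right side is at least $\theta(\rho_R(p)-\rho^*)$. Letting $\lambda\to0$ and then $R\to\infty$ gives $\rho_R(p)=\rho^*$.

Finally, suppose that the limit values are constant. Apply Lemma 5.3 to scaled truncations of $c-\rho^*\tau$, let $N\to\infty$, and remove the truncation by Assumption 4.1(b). Because $n_0$ is uniform in the initial distribution, we obtain
$$\sup_{p':\,p'(W)\le w}\ \inf_\pi E_{p'}^\pi U_n\le o(n).$$
Divide the steps into consecutive blocks of lengths $1,2,3,\dots$. On the $i$th block, let $\pi^*$ ignore earlier observations and use fresh randomization to follow a policy that minimizes $E_{p'}U_i$ to within 1. Here $p'$ is the unconditional distribution of the state at the start of the block, so $p'(W)\le w$.

An incomplete block contributes $O(\sqrt n)$ to $E_p^{\pi^*}U_n$, and hence $E_p^{\pi^*}U_n\le o(n)$. By (12) and (13), both $\Phi(\pi^*,p)$ and $J(\pi^*,p)$ are at most $\rho^*$. Since the limit values are lower bounds for every policy, $\pi^*$ is optimal for both criteria. ■
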